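\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\allowdisplaybreaks

\title{A-XPIR with Slow Links Between the Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asymmetric $X$-secure private information retrieval (A-XPIR), certain sets of servers pool their storage and all other links are absent. We ask what happens if the other links are merely slow. Disjoint communicating sets may exchange $bL$ bits in total, where $L$ is the length of one of the $K$ messages, and the messages must stay statistically hidden. As in A-XPIR, the servers attack the storage and do not pool queries. For the regular patterns of Nomeir and Ulukus, which have $g$ groups of $d$ servers, we determine the capacity for all $K$ and $b$. For $g\ge2$, as $K\to\infty$, slow links cost nothing in rate if and only if $b\le 1/(g-1)$. Our scheme is explicit and necessarily nonlinear, and its storage is exponential in $K$. For two messages and four servers with links $\{1,2\}$ and $\{3,4\}$, we determine the region of average storage and download costs exactly for $b\ge1$, and within $(1-b)/8$ in storage for $b<1$. For arbitrary patterns, we show that slow links reduce the rate by a factor of at most $1+2b$.
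\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages from $N$ servers while hiding its index from each of them. Sun and Jafar \cite{sj} found its capacity. Versions in which the servers must also remain ignorant of the messages were studied in \cite{yang,csa}. Nomeir, Vithana and Ulukus \cite{nvu} allowed an arbitrary list of communicating sets, and proposed to let groups of servers simulate ordinary PIR servers through one-time pads. Following work on the storage cost of PIR \cite{multiround,tian}, Nomeir and Ulukus \cite{nu} bounded the storage-rate region of this asymmetric problem (A-XPIR). They also gave its capacity for a family of patterns that we call regular. Their main example has four servers and the links $\{1,2\}$ and $\{3,4\}$.

In these works a link carries either everything or nothing. One step toward an intermediate model is \cite[Remark 1]{nu}, which separates three pairwise links from one three-way link on the ground that a server has room for only one other server's data. However, an attacker does not need to hold much data. A one-time pad is undone by passing around a running sum, and in the four-server scheme of \cite{nu}, one symbol sent from server 3 to server 1 exposes a message symbol. It is therefore natural to limit the traffic itself, and to ask: \emph{what is the capacity if the missing links exist but are slow?}

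The closest earlier work is in leakage-resilient cryptography \cite{ddv,gimss,kms,sv}. In particular, Goyal, Ishai, Maji, Sahai and Sherstov \cite{gimss} proved that additive shares of a small-bias string resist bounded two-party communication, extending \cite{ds}. To our knowledge, no PIR capacity has been determined under such attacks.

In this paper, the servers may exchange $bL$ bits, where $L$ is the message length. We find the exact capacity of every regular pattern. For the four-server system it is
\begin{align}\label{four}
C(b)=\frac{1}{2\max\{2-(1-b)2^{1-K},\ 1+b\}}.
\end{align}
For $K=2$ and $b=0$, this is the value $\frac13$ of \cite{nu}. For many messages, it tends to $\frac14$ for every $b\le1$. Thus the servers can be allowed a full message length of traffic at a vanishing cost in rate. The reason is that the user already downloads interference for the sake of privacy. If every possible answer is scrambled by its own permutation before it is padded, the interference can double as the key that protects the storage. The price is storage exponential in $K$.

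We use several known ingredients. The queries are those of Tian, Sun and Chen \cite{tsc}, combined with common randomness as in symmetric and leaky PIR \cite{spir,gzt,samy}. The security proof uses a multiparty form of the masking lemma of \cite{gimss}. The converse inserts a hashing attack into the recursions of \cite{sj,csa,gzt}. Our contributions are the model, the answer-by-answer scrambling, and the matching bounds.

Section~\ref{sec_form} defines the model. Section~\ref{sec_main} proves the capacity theorem, treats the storage-rate region for four servers and two messages, and gives a bound for all patterns. Section~\ref{sec_ex} works out a small scheme.

\section{Problem Formulation}\label{sec_form}
The messages $W=(W_1,\dots,W_K)$ are independent uniform vectors over $\F_q$, each of entropy $L$ bits. All alphabets are finite, logarithms are binary, and $N,K,q$ are fixed as $L\to\infty$. A pattern $\cX$ is a collection of proper subsets of $[N]$, called links. Every server lies in a link, possibly a singleton. We write $\bar X=[N]\setminus X$.

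A dealer draws the storage $S=(S_1,\dots,S_N)$ from an arbitrary conditional distribution given $W$. To retrieve $W_k$, the user sends queries $Q^{[k]}=(Q^{[k]}_n)_n$ and receives answers $A^{[k]}=(A^{[k]}_n)_n$. For all $n,k,k'$, we require
\begin{align}
&I(W,S;Q^{[k]})=0, && Q_n^{[k]}\sim Q_n^{[k']},\label{priv}\\
&A_n^{[k]}=\phi_n(S_n,Q_n^{[k]}), && H(W_k|Q^{[k]},A^{[k]})=0.\label{dec}
\end{align}
The download $D_n=H(A_n^{[k]}|Q_n^{[k]})$ does not depend on $k$. In our explicit schemes we count the expected answer length, which is at least $D_n$. The rate, the average storage and the average download are
\begin{align}
R=\frac{L}{\sum_nD_n},\quad \alpha=\frac{\sum_nH(S_n)}{NKL},\quad \beta=\frac{1}{NR}.
\end{align}

An \emph{attack} with budget $b$ starts with a partition of $[N]$ into parties $P_1,\dots,P_p$, each contained in a link. Every party pools its storage. The parties share coins independent of $(W,S)$, and write at most $bL$ bits in total on a public board. The coins and the board determine who speaks next and when the attack ends. Each bit is an arbitrary function of the speaker's storage, the coins and the board. The \emph{view} $V$ consists of $S_{P_1}$, the coins and the final board. Any party may be labeled $P_1$.

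A sequence of schemes with $L\to\infty$ is \emph{$b$-secure} if
\begin{align}\label{sec}
\sup_{\text{attacks}}d_{\rm TV}(\mathbb P_{W,V},\mathbb P_W\times \mathbb P_V)\to0.
\end{align}
The capacity $C(b)$ is the supremum of the limiting rates of $b$-secure sequences. The region $\cR(b)$ is the closure of the set of pairs that are coordinatewise at least the limiting costs $(\alpha,\beta)$ of such a sequence.

\begin{remark}
The attackers choose the partition, but it stays fixed during the attack. The budget covers the lifetime of the storage. As in \cite{csa,nvu,nu}, security and privacy are separate requirements, so neither the links nor the board are used to compare the user's queries.
\end{remark}

\begin{remark}
For $b>0$, linear storage is never $b$-secure. If $S$ is an $\F_q$-linear function of $W$ and uniform noise, then a message symbol is a sum of $N$ locally computable symbols, which the servers can announce. Also, the distance in \eqref{sec} cannot be exactly zero once $bL\ge N$. Each server can announce whether $S_n=s_n$, and $\mathbb P(S=s|W)$ depends on $W$ for some $s$.
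\end{remark}

We call $\cX$ \emph{$(g,d)$-regular} if the following hold.
\begin{enumerate}
\item There are $g$ disjoint groups $G_0,\dots,G_{g-1}$ of $d$ servers each, and no link contains a group.
\item There are $M\ge1$ links, each omitting exactly $g$ servers, such that every server is omitted by at most $M/d$ of them.
\end{enumerate}

\begin{remark}
This covers the patterns of \cite[Theorem 4]{nu}, whose hypotheses force equal group sizes. It also permits any further links that contain no group. For example, take $d$ sites with $g$ servers each, and let any $d-1$ sites form a link. The case $g=d=2$ is the four-server system. The case $g=1$, $d=3$ is the triangle of \cite[Remark 1]{nu}.
\end{remark}

\section{Main Results}\label{sec_main}
For a positive integer $r$, let
\begin{align}
\Phi_r(b)=\max\bigg\{\sum_{k=0}^{K-1}\frac1{r^k}+\frac{b}{r^{K-1}},\ 1+b\bigg\}.
\end{align}

\begin{theorem}\label{thm_cap}
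For every $(g,d)$-regular pattern, every $K\ge1$ and every $b\ge0$,
\begin{align}
C(b)=\frac{1}{d\,\Phi_g(b)}.
\end{align}
The capacity is the same if the servers within each group pool their queries.
\end{theorem}

\begin{remark}
Let $g\ge2$. For $b\le1/(g-1)$, slow links add only $db/g^{K-1}$ to $1/C$, whereas downloading the shares of a separate $bL$-bit key would add $db$. Hence $\lim_{K\to\infty} C(b)$ equals $(g-1)/(dg)$ on this interval, and decreases strictly beyond it. For $b\ge1/(g-1)$, the capacity is the same as for $K=1$, so that privacy is free.
\end{remark}

The proof uses four lemmas. The first says that anything from which a message can be decoded must contain $bL$ bits of noise.

\begin{lemma}\label{lem_noise}
Consider a $b$-secure sequence and a link $X$. Let $Q$ be independent of $(W,S)$, and for $n\in\bar X$ let $Y_n$ be a function of $(S_n,Q)$. If some $W_k$ is a function of $(Y_{\bar X},S_X,Q)$, then
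\begin{align}
H(Y_{\bar X}|S_X,Q,W)\ge bL-o(L).
\end{align}
\end{lemma}

\begin{Proof}
Relabel so that $\bar X=[r]$. Suppose that for some $\delta>0$ the entropy is at most $(b-2\delta)L$ along a subsequence. The variables
\begin{align}
\iota_n=-\log\mathbb P(Y_n|Y_{[n-1]},S_X,Q,W)
\end{align}
are nonnegative, and this entropy is the mean of their sum. By Markov's inequality, $\sum_n\iota_n\le(b-\delta)L$ with probability at least $\delta/b$.

Let $u=\lfloor\delta L/(2r)\rfloor$, and round each $\iota_n$ up to a multiple of $u$. On the above event, the rounded vector takes only $O(1)$ values. Hence there are deterministic integers $t_n\ge0$, and a constant $\gamma>0$ independent of $L$, such that
\begin{align}\label{profile}
\sum_n(t_n+u)\le bL,\quad \mathbb P(\iota_n\le t_n\text{ for all }n)\ge\gamma.
\end{align}

We attack with $P_1=X$ and all other parties singletons. The coins specify $Q$ and independent uniformly random functions $\pi_n$ with $(t_n+u)$-bit outputs. Server $n$ writes $\pi_n(Y_n)$. Given the view and a candidate $w$ for the messages, accept if there is a sequence $y$ such that, for all $n\in[r]$, we have $\pi_n(y_n)=\pi_n(Y_n)$ and
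\begin{align}\label{test}
\mathbb P(y_n|y_{[n-1]},S_X,Q,W=w)\ge2^{-t_n}.
\end{align}
Reject if $w$ has probability zero given $(S_X,Q)$. By \eqref{profile}, the true $W$ is accepted with probability at least $\gamma$.

Now let $w$ be an independent uniform candidate. If $y=Y_{[r]}$ satisfies \eqref{test}, then $Y_{[r]}$ has positive probability given $(S_X,Q,w)$. This forces $w_k=W_k$, an event of probability $2^{-L}$. Any other $y$ first differs from $Y_{[r]}$ at some index $n$. By \eqref{test}, $y_n$ then lies in a set of size at most $2^{t_n}$ determined by $(Y_{[n-1]},S_X,Q,w)$. The probability that an element of this set other than $Y_n$ collides with $Y_n$ under $\pi_n$ is at most $2^{-u}$. So $w$ is accepted with probability at most $2^{-L}+r2^{-u}\to0$, which contradicts \eqref{sec}.
\end{Proof}

\begin{lemma}\label{lem_conv}
For any pattern, any $b$-secure sequence, any link $X$ and any $j\in\bar X$, with $r=|\bar X|$,
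\begin{align}
\sum_{n\in\bar X}D_n&\ge\Phi_r(b)L-o(L),\label{c1}\\
\sum_{n\in\bar X}H(S_n)&\ge(K+b)L-o(L),\label{c2}\\
D_j+\sum_{n\in\bar X\setminus\{j\}}H(S_n)&\ge(K+b)L-o(L).\label{c3}
\end{align}
\end{lemma}

\begin{Proof}
Let $\eta\to0$ be the distance in \eqref{sec} for the silent attack with $P_1=X$. We can couple $W$ to a uniform variable independent of $S_X$ so that the two differ with probability $\eta$. Fano's inequality then gives
\begin{align}\label{weak}
I(W;S_X)\le\eta KL+1=o(L).
\end{align}
Define
\begin{align}
a_k&=H(A^{[k]}_{\bar X}|S_X,Q^{[k]},W_{[k-1]}),\\
c_k&=H(A^{[k]}_{\bar X}|S_X,Q^{[k]},W_{[k]}).
\end{align}
Since $(A^{[k]}_{\bar X},S_X,Q^{[k]})$ determines $W_k$, \eqref{weak} gives $a_k\ge L+c_k-o(L)$, and Lemma~\ref{lem_noise} gives $c_k\ge bL-o(L)$. For $k<K$,
\begin{align}
c_k&\ge\frac1r\sum_{n\in\bar X}H(A_n^{[k]}|S_X,Q_n^{[k]},W_{[k]})\\
&=\frac1r\sum_{n\in\bar X}H(A_n^{[k+1]}|S_X,Q_n^{[k+1]},W_{[k]})\ge\frac{a_{k+1}}{r}.
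\end{align}
Here the other queries can be dropped or restored because the queries are independent of $(W,S)$, and the equality is due to \eqref{priv}. Iterating down from $a_K\ge(1+b)L-o(L)$ bounds $a_1$ by the first term of $\Phi_r(b)L$. The bound on $c_1$ gives the second term. As $\sum_{n\in\bar X}D_n\ge a_1$, we obtain \eqref{c1}.

If $(Y_{\bar X},S_X,Q)$ in Lemma~\ref{lem_noise} determines all of $W$, then
\begin{align}
H(Y_{\bar X}|Q)&\ge H(W|S_X)+H(Y_{\bar X}|S_X,Q,W)\nonumber\\
&\ge(K+b)L-o(L).
\end{align}
Taking $Y_n=S_n$ gives \eqref{c2}. For \eqref{c3}, take $Q=Q_j^{[1]}$, $Y_j=A_j^{[1]}$, and $Y_n=S_n$ otherwise. As in \cite{tian}, these determine $W$ together with $S_X$. Indeed, by \eqref{priv}, the query $Q$ extends to a valid query tuple for every $k$, and the other answers can be computed from the storage.
\end{Proof}

The \emph{bias} of a random binary string $Z$ is $\max_{u\ne0}|\E(-1)^{u\cdot Z}|$. It does not increase if we delete coordinates or add a constant string. To \emph{share} $Z=(Z_0,\dots,Z_{g-1})$ is to give the servers of $G_i$ uniformly random strings with sum $Z_i$ over $\F_2$, using independent randomness for each $i$. Servers outside the groups store nothing. The two-party case of the next lemma is the masking lemma of \cite{gimss}.

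\begin{lemma}\label{lem_mask}
Suppose that no link contains a group, and that for every $w$ the string $Z$ has bias at most $\epsilon$ given $W=w$. Let $Z$ be shared. Then, for every attack and every $w$, the view given $W=w$ is within distance $\frac12\epsilon2^{bL/2}$ of the view obtained from uniformly random storage.
\end{lemma}

\begin{Proof}
Fix $w$ and the coins. Let $\mu(u)$ be the mean of $(-1)^{u\cdot Z}$ given $w$. All other expectations and norms below refer to uniform storage. With respect to that measure, $S$ has density $1+\varphi$, where
\begin{align}
\varphi(s)=\sum_{u\ne0}\mu(u)\prod_i\prod_{n\in G_i}(-1)^{u_i\cdot s_n}.
\end{align}
We claim that, for all real functions $f_j$ of $s_{P_j}$,
\begin{align}\label{box}
\Big|\E\Big[\varphi\prod_jf_j\Big]\Big|\le\epsilon\prod_j\|f_j\|_2.
\end{align}
Let $I_j$ be the set of indices of the groups that meet $P_j$. Let $F_j(u_{I_j})$ be the absolute value of the Fourier coefficient of $f_j$ at the character that places $u_i$ on every server of $P_j\cap G_i$. The left side of \eqref{box} is at most $\epsilon\sum_u\prod_jF_j(u_{I_j})$.

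No party contains a group, so each $u_i$ occurs in at least two factors. For two or more nonnegative sequences, the sum of their product is at most the product of their $\ell_2$ norms. Apply this to $u_0,u_1,\dots$ in turn, as in Finner's inequality \cite{finner}. It gives
\begin{align}
\sum_u\prod_jF_j(u_{I_j})\le\prod_j\Big(\sum_{u_{I_j}}F_j(u_{I_j})^2\Big)^{1/2}.
\end{align}
Parseval's identity now proves \eqref{box}.

The possible final boards partition the storage space into at most $2^{bL}$ product sets $\Omega=\prod_j\Omega_j$. For each of them, apply \eqref{box} to the indicators of the $\Omega_j$, with the first one multiplied by the sign of $\E[\varphi\mathbf 1_\Omega|s_{P_1}]$. Summing and using the Cauchy--Schwarz inequality,
\begin{align}\label{leaf}
\sum_v\big|\E[\varphi\mathbf 1_{V=v}]\big|\le\epsilon\sum_\Omega\sqrt{\E\mathbf 1_\Omega}\le\epsilon2^{bL/2}.
\end{align}
The left side is twice the required distance.
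\end{Proof}

We identify $\F_{2^m}$ with $\F_2^m$ linearly. The next lemma is a standard use of character sums; compare \cite{aghp}.

\begin{lemma}\label{lem_bias}
Let $\xi$ be uniform on $\F_{2^m}$, let $z_1,\dots,z_t\in\F_{2^m}$ be constants, and let $e_1<\dots<e_t$ be odd positive integers. Then $((\xi+z_j)^{e_j})_{j\in[t]}$ has bias at most $(e_t-1)2^{-m/2}$.
\end{lemma}

\begin{Proof}
A nonzero parity equals $\mathrm{Tr}\,f(\xi)$, where $f(x)=\sum_j\lambda_j(x+z_j)^{e_j}$ and some $\lambda_j\ne0$. So $f$ has odd degree $e\le e_t$. Weil's bound \cite[Theorem 5.38]{ln} states that $|\sum_x(-1)^{\mathrm{Tr}f(x)}|\le(e-1)2^{m/2}$ for every polynomial of odd degree $e$.
\end{Proof}

To \emph{lock} a string $E$ with a $\Delta$-bit key, draw $\kappa$ independently and uniformly from $\F_{2^\Delta}$, add to $E$ the prefix of $(\kappa^3,\kappa^5,\dots)$ of the same length, and append $\kappa$. Suppose that $E$ has length $O(\Delta)$ and bias at most $\epsilon$, where $\epsilon=1$ is allowed. Then the locked string has bias $O(\epsilon2^{-\Delta/2})$. Indeed, a nonzero parity of $\kappa$ alone is unbiased. For any other parity, the expectation is the product of a factor for $E$ and a factor for $\kappa$, and Lemma~\ref{lem_bias} bounds the latter.

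\begin{Proof}[Proof of Theorem \ref{thm_cap}]
Summing \eqref{c1} over the $M$ links in the definition of regularity gives
\begin{align}
\frac Md\sum_nD_n\ge M\Phi_g(b)L-o(L).
\end{align}
This is the converse. It also applies when groups pool queries, since that only adds a requirement.

For achievability, fix $b'>b$ and use binary messages. We construct a string $Z$ with bias $O(2^{-b'L/2})$ for every value of $W$, and share it. By Lemma~\ref{lem_mask}, this is $b$-secure with exponentially small error. It then suffices to reach the download $d\Phi_g(b')L+O(1)$ and let $b'\downarrow b$.

\emph{Scheme A.} Lock $W$ with a key of $\lceil b'L\rceil$ bits, and divide the result among the groups in any way. The user downloads everything. Total storage and total download are both $d(K+b')L+O(1)$. Since $\Phi_1(b')=K+b'$, this settles $g=1$.

\emph{Scheme B, storage.} Let $g\ge2$ and $s=\min\{b',1/(g-1)\}$. Let $m$ run through the primes, and set
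\begin{align}
\ell=\Big\lfloor\frac{m}{(g-1)s}\Big\rfloor,\quad L=(g-1)\ell,\quad c=\Big\lceil\frac1{(g-1)s}\Big\rceil.
\end{align}
Then $m\le\ell\le cm$ and $m=sL+O(1)$. Split $W_k$ into $\ell$-bit blocks $W_{k,1},\dots,W_{k,g-1}$, and put $W_{k,0}=0$. Draw a single uniform $\xi\in\F_{2^m}$. For each $h\in\mathbb Z_g^K$, define
\begin{align}\label{plain}
(x_h,y_h)=(\xi,0)+\sum_{k=1}^KW_{k,h_k},
\end{align}
where $x_h$ has $m$ bits and $y_h$ has $\ell-m$ bits.

Fix distinct odd positive integers $e(h,j)$, for $h\in\mathbb Z_g^K$ and $j\in[c]$, that do not depend on $m$. With $[\cdot]_\ell$ denoting the first $\ell$ bits, let
\begin{align}\label{scramble}
E_h=(0,y_h)+\big[x_h^{e(h,1)},\dots,x_h^{e(h,c)}\big]_\ell.
\end{align}
For $h=0$ we have $y_h=0$, and we keep only the first $m$ bits of $E_h$.

For fixed $W$, each $x_h$ is $\xi$ plus a constant, and each $y_h$ is constant. By Lemma~\ref{lem_bias}, the table $E=(E_h)_h$ has bias $O(2^{-m/2})$. If $b'=s$, put $\Delta=0$ and $Z=E$. Otherwise, obtain $Z$ by locking $E$ with a key of $\Delta=\lceil(b'-s)L\rceil$ bits. In both cases $Z$ has bias $O(2^{-b'L/2})$. Assign entry $h$ to the group with index $\sum_kh_k\bmod g$, and assign the key to $G_0$. The total storage is
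\begin{align}\label{store}
d\big((g^K-1)\ell+m+\Delta\big).
\end{align}

\emph{Scheme B, retrieval.} To retrieve $W_\theta$, the user draws the coordinates $h_k$, $k\ne\theta$, independently and uniformly. For each $i\in\mathbb Z_g$, the user completes them to the vector $h^{(i)}$ with coordinate sum $i$, and sends it to all servers of $G_i$. This vector is uniform among those with sum $i$, whatever $\theta$ is. Hence privacy holds against each entire group. The servers of $G_i$ return their shares of entry $h^{(i)}$, and those of $G_0$ also return their shares of the key, if there is one.

The user adds the shares and removes the lock to get $E_h$ for each $h=h^{(i)}$. Since $m$ is prime, every prime divisor of $2^m-1$ is $1$ modulo $m$. Thus, once $m$ exceeds all the exponents, $x\mapsto x^{e(h,1)}$ permutes $\F_{2^m}$. The user recovers $x_h$ from the first $m$ bits of \eqref{scramble}, and then recovers $y_h$.

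The $g$ queries differ only in coordinate $\theta$, which takes every value in $\mathbb Z_g$. Subtracting the string \eqref{plain} with $h_\theta=0$ from the others yields all blocks of $W_\theta$.

The short entry $h=0$ is requested with probability $g^{1-K}$. So the expected download is $d(g\ell-g^{1-K}(\ell-m)+\Delta)$. Up to $O(1)$, this is $dL$ times
\begin{align}
\frac{g-g^{1-K}}{g-1}+\frac{s}{g^{K-1}}+b'-s=\Phi_g(b'),
\end{align}
as required.
\end{Proof}

We next turn to the setting of \cite[Theorem 1]{nu}. No linearity or grouping assumption is made on the schemes.

\begin{theorem}\label{thm_region}
Let $N=4$, $K=2$ and $\cX=\{\{1,2\},\{3,4\}\}$. Put $\beta^*=\max\{\frac{3+b}4,\frac{1+b}2\}$. Every $(\alpha,\beta)\in\cR(b)$ satisfies
\begin{align}\label{region}
\alpha\ge\frac{2+b}4,\qquad 2\alpha+\beta\ge2+b,\qquad\beta\ge\beta^*.
\end{align}
For $b\ge1$, these inequalities describe $\cR(b)$ exactly. For $b<1$, they imply $(\alpha+\frac{1-b}8,\beta)\in\cR(b)$.
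\end{theorem}

\begin{remark}
At $b=0$, the middle inequality excludes $(\frac12,\frac34)$, which satisfies the inequalities of \cite[Theorem 1]{nu}. Those inequalities are therefore not sufficient for achievability.
\end{remark}

\begin{Proof}
Summing \eqref{c2}, \eqref{c3} and \eqref{c1} over both links and all choices of $j$ gives the three inequalities, in this order.

As $b'\downarrow b$, Scheme A attains $(\frac{2+b}4,\frac{2+b}2)$. By \eqref{store}, Scheme B stores $2(3+b')L+O(1)$ bits in total, so it attains $(\frac{3+b}4,\beta^*)$.

To attain the segment between these points, the dealer selects one of the two schemes, with the same $L$, by tossing a biased coin. The outcome is stored at every server. The user always sends the queries of Scheme B, and each server returns the outcome together with its answer in the selected scheme. Security holds given either outcome, and the coin adds at most one bit to each entropy.

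The first point meets the first two inequalities of \eqref{region} with equality. For $b\ge1$, the second point meets the last two with equality, so the whole region is attained. For $b<1$, the line $2\alpha+\beta=2+b$ reaches $\beta^*$ at $\alpha=\frac{5+3b}8$, which is $\frac{1-b}8$ less than $\frac{3+b}4$. The gap is smaller on the rest of the segment.
\end{Proof}

\begin{remark}
Both corner schemes have fixed storage length. The points between them use the fact that storage is measured by entropy, as it is in \cite{nu}.
\end{remark}

The last theorem applies to all patterns. It hides the seed of an extractor from the servers, an idea familiar from leakage-resilient secret sharing \cite{sv}.

\begin{theorem}\label{thm_all}
Let $\cX$ be any pattern. Suppose that a scheme of rate $R_0$ satisfies \eqref{priv}, \eqref{dec} and $I(W;S_X)=0$ for all $X\in\cX$. Then
\begin{align}
C(b)\ge\frac{R_0}{1+2b}.
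\end{align}
\end{theorem}

\begin{Proof}
Fix $\delta>0$. Repeat the given scheme independently to get a base scheme with a large message length $L'$, message space $\mathcal U$ and downloads $D'_n$. Security and decodability give $\sum_{n\in\bar X}D_n'\ge L'$ for every link. Let $L$ be the largest multiple of $\log q$ with $(1+b+\delta)L\le L'$, and let $\mathcal W$ be the message space of size $2^L$. Put $\sigma=\lceil4\log L\rceil$.

\emph{The extractor.} For each $y\in\F_2^\sigma$, choose independently a uniformly random map $T_y:\mathcal U\to\mathcal W$ whose fibers have equal size. Fix $\Omega\subseteq\mathcal U$ of size $2^L$, and $J\subseteq\mathcal W$. Consider the fraction of pairs $(u,y)\in\Omega\times\F_2^\sigma$ with $T_y(u)\in J$. It deviates from $|J|2^{-L}$ by more than $1/L$ with probability at most $2\exp(-2^{L+\sigma+1}/L^2)$. This is Hoeffding's bound, whose moment estimate also holds for sampling without replacement \cite{hoeffding}.

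There are at most $2^{(L'+1)2^L}$ pairs $(\Omega,J)$, so for large $L$ we can fix maps with no such deviation. Every distribution with all probabilities at most $2^{-L}$ is a mixture of uniform distributions on sets of size $2^L$. Therefore, if $U$ has such a distribution and $Y$ is uniform and independent of it, then $T_Y(U)$ is within $1/L$ of uniform.

\emph{The seed.} Give server $n$ an independent uniform string $\kappa_n$ of $r_n=\lceil(b+\delta)LD_n'/L'\rceil$ bits, and let $r=\sum_nr_n$. Every party holds at most $r-(b+\delta)L$ of these bits. Choose $F:\F_2^r\to\F_2^{K\sigma}$ uniformly at random.

Fix $a\ne0$, an admissible partition, and $\{0,\pm1\}$-valued functions $f_j$ of $\kappa_{P_j}$ whose product has support size $v$. Then $\sum_\kappa(-1)^{a\cdot F(\kappa)}\prod_jf_j$ is a sum of $v$ independent signs. Its absolute value exceeds $t\sqrt v$ with probability at most $2e^{-t^2/2}$. The number of choices is at most $N^N2^{K\sigma}3^{N2^{r-(b+\delta)L}}$, so a union bound succeeds with $t^2=O(\sigma2^{r-(b+\delta)L})$.

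We can thus fix $F$ so that \eqref{box} holds for all these choices, with $\varphi=(-1)^{a\cdot F}$ and
\begin{align}
\epsilon=t2^{-r/2}=O\big(\sqrt\sigma\,2^{-(b+\delta)L/2}\big).
\end{align}
The derivation of \eqref{leaf} used only $\{0,\pm1\}$-valued functions, so \eqref{leaf} holds as well.

\emph{The scheme.} The dealer sets $(Y_1,\dots,Y_K)=F(\kappa)$, draws each $U_k$ uniformly from $T_{Y_k}^{-1}(W_k)$, and stores $U=(U_k)_k$ with the base scheme. The user retrieves $U_\theta$ privately, downloads $\kappa$, and computes $W_\theta=T_{Y_\theta}(U_\theta)$. The total download is at most $(L'+(b+\delta)L)/R_0+N$, so the limiting rate is at least $R_0/(1+2b+2\delta)$.

\emph{Security.} Since the fibers have equal size, $U$ is uniform and independent of $\kappa$. Condition on $U$, the base storage and the coins, so that the attack becomes a protocol on $\kappa$ alone. By \eqref{leaf} and Fourier inversion, replacing $Y$ with a uniform string independent of $(U,V)$ changes the joint law by at most $2^{K\sigma}\epsilon2^{bL/2}=o(1)$. Make this replacement.

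Given the storage of $P_1$, the coins and the other $U_j$, the variable $U_k$ is uniform. The board has at most $2^{bL}$ values. Except with probability $2^{-\delta L}$, its realized value has conditional probability at least $2^{-(b+\delta)L}$. In that case, all posterior probabilities of $U_k$ are at most $2^{-L'+(b+\delta)L}\le2^{-L}$. Hence $T_{Y_k}(U_k)$ is on average within $1/L+2^{-\delta L}$ of uniform, given $V$ and all other $(U_j,Y_j)$. Summing over $k$ proves \eqref{sec}. Finally, let $\delta\downarrow0$.
\end{Proof}

\section{Illustrative Example}\label{sec_ex}
Take $K=2$, the links $\{1,2\}$ and $\{3,4\}$, and the groups $\{1,3\}$ and $\{2,4\}$. We describe Scheme B with $b'=1$. Let $L>7$ be prime, and view the messages as elements of $\F_{2^L}$. With independent uniform $\xi,\nu_1,\dots,\nu_4$, the storage is
\begin{align}
S_1&=\big(\xi+\nu_1,\ (\xi+W_1+W_2)^3+\nu_2\big),\\
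S_2&=\big((\xi+W_1)^5+\nu_3,\ (\xi+W_2)^7+\nu_4\big),\\
S_3&=(\nu_1,\nu_2),\qquad S_4=(\nu_3,\nu_4).
\end{align}
The user tosses a fair coin and requests one coordinate from each server. Table~\ref{tab} lists what remains after the pads are removed. Each group is asked for either coordinate with probability $\frac12$, whichever message is wanted. Taking roots and adding the two results gives the message. The rate is $\frac14$ and $\alpha=\beta=1$, which is a corner of $\cR(1)$.

\begin{table}[h]
\centering
\caption{Symbols obtained from the two groups.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Coin & Group & Want $W_1$ & Want $W_2$\\\hline
0 & $\{1,3\}$ & $\xi$ & $\xi$\\
  & $\{2,4\}$ & $(\xi+W_1)^5$ & $(\xi+W_2)^7$\\\hline
1 & $\{1,3\}$ & $(\xi+W_1+W_2)^3$ & $(\xi+W_1+W_2)^3$\\
  & $\{2,4\}$ & $(\xi+W_2)^7$ & $(\xi+W_1)^5$\\\hline
\end{tabular}
\end{table}

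Without the exponents, one bit of $\nu_1+\nu_2$ would tell server 1 one bit of $W_1+W_2$. With them, $\xi$ cannot be cancelled from any parity. By Lemmas~\ref{lem_mask} and~\ref{lem_bias}, after any exchange of $B$ bits the view is within $3\cdot2^{(B-L)/2}$ of a distribution that does not depend on the messages. This is sharp up to an additive constant in $B$. With $L+1$ bits, server 3 can send $\nu_1$ and one bit of $\nu_2$, and server 1 then learns one bit about $W_1+W_2$.

For $K$ messages, the same construction uses $2^K$ entries with distinct odd exponents. The user still downloads one symbol from each server, and the scheme is still $b$-secure for every $b<1$. Its rate $\frac14$ is the many-message limit of \eqref{four} with no slow links at all.

\section{Conclusion}
We replaced the absent links of A-XPIR by links with a total budget of $bL$ bits, and determined the capacity of all regular patterns. For $g\ge2$ groups there is a threshold at $b=1/(g-1)$. Below it, slow links are asymptotically free in rate as $K$ grows, and above it, privacy is free. We also determined the four-server, two-message storage-rate region for $b\ge1$, and bounded the loss in rate for every pattern.

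Several questions remain open. These include the exact region for $b<1$, and whether the capacity can be reached with storage polynomial in $K$. We also do not know whether slow links are asymptotically free for the symmetric patterns of \cite{csa}, or what happens when overlapping links may regroup during an attack, as in \cite{kms}.

\end{document}
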